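# THE OPTIMAL FRACTION OF THE LOOKAHEAD BENCHMARK IN ONLINE CACHING WITH FETCHING COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies a server that caches $C$ out of $F$ files, fetches $\nu$ files per slot on average, and has forecasts of arbitrary demands for $w$ slots. The benchmark is a $T$ slot *lookahead* genie with the same fetching budget. We show that the largest fraction of the genie's cache hit that can be guaranteed for every $T$ is

$$(1+o(1))\,\frac{\nu w}{C\left(1-(C/F)^{\nu w/C}\right)+\nu(w-1)}$$

as $F/C\to\infty$, uniformly in $C$, $\nu$ and $w$. A deterministic Drift-Plus-Penalty (DPP) algorithm attains this fraction on every demand sequence and never exceeds the budget. After $R$ blocks, its additive error is $\mathcal O(1/\sqrt R)$ plus the prediction error. The matching converse covers randomized policies with exact forecasts. It also shows that the vanishing loss previously asserted for this problem cannot be achieved.

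***Index Terms*—** Caching, fetching budget, drift-plus-penalty, lookahead, competitive ratio.

## 1. INTRODUCTION

A cache follows changes in popularity by downloading files, and the backhaul limits how often it can do so. Regret against a fixed cache is well understood, both with fetching costs [2] and with predictions [3]. So is regret against a fixed expert under a switching budget [4]. For moving benchmarks, most results charge a fixed price for movement. These include the trade-offs between service and movement in [5, 6] and the adaptive and dynamic regret bounds of [7, 8, 9]. A fixed price does not enforce a prescribed budget.

Time average budgets are commonly handled by DPP, which competes with a $T$ slot lookahead policy when each slot's cost depends only on that slot's decision [10]. Fetching costs couple consecutive decisions. Shashank and Bharath [1] applied DPP to this case. They stated a high probability bound on the loss against the genie, with a budget violation of $\mathcal O(V\log(1/\delta)/R)$. As we explain in Sec. 3, their explicit loss bound exceeds the largest possible cache hit. More recently, Patel [11] showed for convex losses that dynamic regret is linear when the learner's movement budget is a small multiple of the comparator's, and sublinear when the ratio diverges. The upper bound there is trivial at equal budgets. To our knowledge, the best guarantee at equal budgets has not been determined, even in order.

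**Contributions of the paper:** We determine this guarantee, including its leading constant. In the setting of [1], where $w=1$, the optimal fraction is asymptotically

$$\frac{\nu/C}{1-(C/F)^{\nu/C}}.$$

This is at least $1/\ln(F/C)$ however small the budget is. Theorem 1 attains the optimal fraction for every $w$, on every sample path and with no budget violation. Theorem 2 is the converse. For $w=1$ the two also identify the minimax additive loss, which is the metric of [1]. Proposition 1 extends the guarantee to caches of whole files.

The algorithm combines several known tools. The virtual queue is from [10], and averaging staggered plans is from [12]. Our multiplicative step is a clipped form of the implicit update in [13], with a floor on the weights as in [14]. The converse adapts the random elimination argument for uniform task systems [15]. The limit $\nu/C$, obtained for $w=1$ and $F\to\infty$, is analogous to the ratio for budget pacing in [16].

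## 2. CACHING MODEL AND PROBLEM SETUP

There are $N=RT$ slots, divided into $R$ blocks of $T$ slots. The demand in slot $t$ is $\Theta_t$. The cache $X_t$ lies in $\mathcal X:=\{x\in[0,1]^F:\mathbf 1\cdot x=C\}$, where $1\le C<F$ are integers. The initial placement $X_0$ is free and is made before any forecast is seen. Moving from $x$ to $y$ fetches $\phi(x,y):=\|(y-x)^+\|_1$ files. The average cache hit and fetching cost are

$$H:=\frac1N\sum_{t=1}^N\Theta_t\cdot X_t,\qquad M:=\frac1N\sum_{t=1}^N\phi(X_{t-1},X_t).$$

For $0<\nu\le C$, the benchmark is

$$\begin{aligned}\texttt{Problem (*):}\quad&\Phi^*:=\max_{U_0,\dots,U_N\in\mathcal X}\ \frac1N\sum_{t=1}^N\Theta_t\cdot U_t\\ \text{subject to}\quad&\sum_{t=rT+1}^{(r+1)T}\phi(U_{t-1},U_t)\le\nu T,\qquad 0\le r<R.\end{aligned}$$

The $\ell_1$ budget in [1] equals $2\nu$ in our units. The genie of [1] optimizes one block at a time under these constraints, so it earns at most $\Phi^*$. A genie that also resets its cache for free in each block is covered by replacing $\nu$ with $\min\{C,\nu+C/T\}$.

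The policy has its own budget $\mu\in(0,C]$, and the main case is $\mu=\nu$. If its fetches carry weights $\delta_t\le\delta_{max}$, as in [1], one takes $\mu=\min\{C,\nu/\delta_{max}\}$.

**Assumption 1** *Demands $\Theta_t$ and forecasts $\hat\Theta_t$ lie in $[0,d]^F$. When choosing $X_t$, the policy knows the past demands and the forecasts up to slot $t+w-1$, for an integer $w\ge1$.*

We put $\hat\Theta_t=0$ for $t>N$ and define $\mathtt{err}:=\frac1N\sum_{t\le N}\|\hat\Theta_t-\Theta_t\|_2$. This is at most the quantity $\mathtt{mse}_{R,T}$ of [1]. Throughout,

$$L:=\ln\frac FC,\qquad \eta:=\frac{1+\ln L}{L},\qquad \kappa:=\frac{C(1-e^{-\nu wL/C})+\nu(w-1)}{w},\qquad \rho^*:=\frac\nu\kappa .$$

### 2.1. Plan-and-Track Caching (PT-Cache) Algorithm

A virtual queue sets a price for fetching. A *planner*, with a share $\rho$ of the cache, fetches files that repay this price within the forecast window. A *tracker*, with a share $\sigma$, gradually acquires files that repay it over longer periods. There are two ways to set the shares.

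- **Mode A.** Let $\bar\kappa:=(C+\nu(w-1))/w$, $\rho:=\min\{1,\mu/\bar\kappa\}$ and $\sigma:=0$. The tracker is not run.
- **Mode B.** For $\varepsilon\in(0,1)$, let $\gamma:=1-\varepsilon$, $L_\varepsilon:=L+\ln(1/\varepsilon)$, $z:=\nu wL_\varepsilon/C$, and
$$\bar\kappa:=\frac{C(1-e^{-z})/\gamma+\nu(w-1)}{w},\qquad \rho:=\min\Big\{\frac{\varepsilon\gamma}{1+\varepsilon\gamma},\frac\mu{\bar\kappa}\Big\},\qquad\sigma:=\frac\rho{\varepsilon\gamma}.$$

In both modes $\rho+\sigma\le1$ and $\rho\bar\kappa\le\mu$. Set

$$\tau:=T+w+\frac{2C}\nu+\frac C\mu,\qquad S:=\mu\sqrt{\tau N},\qquad V:=\frac{\mu S}{dC}.$$

**Algorithm 1: PT-Cache**

Start with $Q_1=2S$ and $X_0=(C/F)\mathbf 1$. For $t\le0$, let $Y^t=0$ and $Z^t=X_0$. In slot $t=1,\dots,N$, with $I_t:=\{t,\dots,t+w-1\}$, do the following.

1. **Price.** Set $\lambda_t=Q_t/V$ and $W_t=\sum_{s\in I_t}\hat\Theta_s$. Let $h_{t,f}=1$ if $W_{t,f}\ge\lambda_t$, and $h_{t,f}=W_{t,f}/\lambda_t$ otherwise.

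2. **Plan.** With $Y^t_{t-1}=0$, choose $Y^t_s\in[0,1]^F$ with $\mathbf 1\cdot Y^t_s\le C$, for $s\in I_t$, to maximize
$$\sum_{s\in I_t}\big[\hat\Theta_s\cdot Y^t_s-\lambda_t\phi(Y^t_{s-1},Y^t_s)\big].$$
Call the maximum $P_t$. Note that $P_t\ge0$.

3. **Track.** Choose $p\in[0,\gamma]$ so that the following entries sum to $C$:
$$Z^t_f=\operatorname{clip}_{[\varepsilon C/F,\,1]}\Big(\frac{Z^{t-w}_f}{1+p-\gamma h_{t,f}}\Big).$$

4. **Cache.** Let $\bar X_t=\frac1w\sum_{j=t-w+1}^t(\rho Y^j_t+\sigma Z^j)$. Choose $X_t\in\mathcal X$ with $\bar X_t\le X_t\le\max\{X_{t-1},\bar X_t\}$ coordinatewise.

5. **Queue.** Set $Q_{t+1}=(Q_t+c_t-\mu)^+$, where
$$c_t=\frac1w\Big[\rho\sum_{s\in I_t}\phi(Y^t_{s-1},Y^t_s)+\sigma\phi(Z^{t-w},Z^t)\Big].$$

Step 2 is a linear program. In Step 3 the sum is continuous in $p$, at least $C$ at $p=0$, and at most $C$ at $p=\gamma$, so a suitable $p$ exists. Step 4 is feasible because $\bar X_t\in[0,1]^F$ and $\mathbf 1\cdot\bar X_t\le C$.

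## 3. PERFORMANCE GUARANTEES OF PT-CACHE

Our main result is proved in Sec. 8.

**Theorem 1** *Let $N\ge\tau$. In either mode, and for every sequence of demands and forecasts, PT-Cache has the following properties.*

*(1) The average cache hit satisfies*
$$H\ge\rho\,\Phi^*-5dC\sqrt{\frac{\tau}{RT}}-\sqrt{2C}\;\mathtt{err}.$$

*(2) For every $t\le N$, $\ \sum_{s\le t}\phi(X_{s-1},X_s)\le\mu t$.*

For $\mu=\nu$ and $T\ge w+3C/\nu$, the middle term is at most $8dC/\sqrt R$, whatever the values of $F$ and $T$. The converse is proved in Sec. 11. It assumes $L\ge26$, which gives $\eta\le1/6$.

**Theorem 2** *Let $L\ge26$, and let $T$ be large enough given $F,C,\nu,w$. For every $R$ there is a distribution of demands such that*
$$\mathbb E\,\Phi^*\ge(1-3\eta)\,d\kappa,\qquad\text{while}\qquad\mathbb E H\le d\Big(\mathbb EM+\frac{2\nu}L\Big)$$
*for every randomized policy with exact forecasts. The first bound also holds for the block-by-block genie, whichever cache it starts each block with.*

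Let $\rho_{\rm opt}$ be the supremum of all $\alpha$ with the following property. For every $T$, some policy with exact forecasts has $\mathbb EM\le\mu+o(1)$ and $\mathbb EH\ge \alpha\Phi^*-o(1)$ as $R\to\infty$, uniformly over demand sequences. The following consequences are proved in Sec. 12.

**Corollary 1**

*(1) If $\mu=\nu$ and $L\ge26$, then*
$$(1-3\eta)\rho^*\le\rho_{\rm opt}\le\frac{\rho^*}{1-4\eta}.$$

*(2) If $\mu=\nu$ and $F\ge2C$, then $\rho_{\rm opt}=\Theta(\min\{1,\rho^*\})$, with absolute constants.*

*(3) For fixed $C,\nu,\mu,w$, we have $\lim_{F\to\infty}\rho_{\rm opt}=\min\{1,\mu w/(C+\nu(w-1))\}$. Vanishing loss is achievable for all $F$ and $T$ if and only if $\mu\ge\nu+(C-\nu)/w$.*

*(4) Let $w=1$, $\mu=\nu$ and $L\ge26$, with exact forecasts and large $T$. As $R\to\infty$, the minimax loss $\Phi^*-\mathbb EH$ is $dC\,[1-(1\pm\mathcal O(\eta))\rho^*]$, and PT-Cache attains it.*

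Whole files can be stored with the same leading constant, as shown in Sec. 13.

**Proposition 1** *Let $\mu=\nu$, $N\ge\tau$, $L\ge26$ and $\eta\le1/9$, and let the demands and forecasts be fixed in advance. There is a randomized policy with $X_t\in\{0,1\}^F$ such that, with probability at least $1-\delta$, $M\le\nu+\xi$ and*
$$H\ge(1-\mathcal O(\sqrt\eta))\rho^*\Phi^*-5dC\sqrt{\tau/N}-\sqrt{2C}\,\mathtt{err}-d\xi,$$
*where $\xi=\mathcal O\big(CN^{-1/3}\sqrt{\ln(2/\delta)}\big)$.*

**Remark (comparison with [1]):** Take $\delta_t=1$. The loss bound in [1, Theorem 1] contains the term $C\log(2DR/\delta)/(\alpha V)$, where $D,\alpha,V$ are the parameters of that paper. Its definition of $D$ gives $\log D\ge2\alpha VdCT/\nu$ in our units. The term is therefore at least $2dC^2T/\nu$, whereas the loss never exceeds $dC$.

Corollary 1 of [1] omits this term. With $V=\sqrt R$, it asserts that with probability $1-\delta$ the violation vanishes and the loss is at most $\mathtt{mse}_{R,T}+o(1)$. No policy has this property. To see why, use Theorem 2 with $w=1$, $\nu=C/10$ and $\delta=0.1$. The genie earns at least $0.46dC$ in expectation. The assertion would give $\mathbb EH\ge0.36dC-o(1)$ and $\mathbb EM\le0.2C+o(1)$, contradicting Theorem 2. The contradiction persists if forecasts must be computed from past demands. Our demands take finitely many values, so an arbitrarily small perturbation of each demand can encode the next one.

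**Remark (role of forecasts):** Some dependence on $\mathtt{err}$ is necessary. Form $\lfloor F/C\rfloor$ disjoint groups of $C$ files. In $\lfloor\nu T/C\rfloor$ slots of each block, request a uniformly random group. The genie serves every request, while a policy with $\hat\Theta_t=0$ serves at most a fraction $1/\lfloor F/C\rfloor$ in expectation.

## 4. NUMERICAL ILLUSTRATION

We evaluate the formulas only; no trace experiments are reported. Let $F/C=1000$ and $\mu=\nu=C/100$. For $w=1$, Mode A guarantees the fraction $0.01$, while Mode B with $\varepsilon=0.13$ guarantees $0.10$. Here $\rho^*\approx0.15$. For $w=100$ and $w=1000$, Mode A guarantees about $0.50$ and $0.91$, both within $0.1\%$ of $\rho^*$. The tracker thus matters most when forecasts are short and fetching is scarce.

## 5. CONCLUSIONS

We determined how much of the lookahead genie's cache hit an online policy can secure with the same fetching budget. For long blocks, the answer is tight up to a constant factor whenever $F\ge2C$, and up to a factor $1+\mathcal O(\ln L/L)$ as $F/C$ grows. The exact constant for a fixed catalog, the optimal fraction for short blocks, and the optimal rate in $R$ remain open.

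## 7. USEFUL LEMMA

Fix an optimal sequence $U$ for $\texttt{Problem (*)}$, and extend it by $U_t=U_N$ for $t>N$. Write $m_t:=\phi(U_{t-1},U_t)$.

**Lemma 1** *If $\alpha_1,\dots,\alpha_N\ge0$ and $\sum_{t<N}|\alpha_{t+1}-\alpha_t|\le\Gamma$, then $\sum_t\alpha_tm_t\le\nu\sum_t\alpha_t+\nu T\Gamma$.*

*Proof:* Within one block,
$$\sum\alpha_tm_t\le\nu T\max\alpha_t\le\nu\sum\alpha_t+\nu T(\max\alpha_t-\min\alpha_t).$$
The ranges of the blocks add up to at most $\Gamma$. ∎

## 8. PROOF OF THE MAIN RESULT

We first compare the algorithm with the genie on a single window, and then use the queue to cancel the prices. Define

$$G_t:=\sum_{s\in I_t}\hat\Theta_s\cdot U_s,\qquad\bar m_t:=\sum_{j=1}^{w-1}m_{t+j},\qquad g_t:=\frac1w\Big[\rho\sum_{s\in I_t}\hat\Theta_s\cdot Y^t_s+\sigma W_t\cdot Z^t\Big].$$

The next two lemmas are proved in Secs. 9 and 10. The first bounds what the planner misses, and the second bounds how much of this the tracker recovers.

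**Lemma 2** $\;P_t\ge G_t-\lambda_t(\bar m_t+h_t\cdot U_t)$.

**Lemma 3** *In Mode B, let $D_t:=\sum_fU_{t,f}(1-Z^{t-w}_f/Z^t_f)$. Then*
$$\phi(Z^{t-w},Z^t)\le\gamma\,h_t\cdot Z^t\qquad\text{and}\qquad h_t\cdot Z^t\ge\gamma\,h_t\cdot U_t-D_t.$$

In Mode A, $w(g_t-\lambda_tc_t)=\rho P_t$. In Mode B, the first part of Lemma 3 and $W_t\ge\lambda_th_t$ give
$$w(g_t-\lambda_tc_t)\ge\rho P_t+\sigma\varepsilon\lambda_t\,h_t\cdot Z^t.$$
Put $E_t:=C$ in Mode A and $E_t:=D_t/\gamma$ in Mode B. Now apply Lemma 2. In Mode A, use $h_t\cdot U_t\le C$. In Mode B, use the second part of Lemma 3, noting that $\sigma\varepsilon\gamma=\rho$ cancels the terms in $h_t\cdot U_t$. In both modes,

$$g_t-\lambda_tc_t\ge\max\Big\{0,\ \frac\rho w\big[G_t-\lambda_t(\bar m_t+E_t)\big]\Big\}.\tag{1}$$

Next we bound the queue. We have $g_t\le dC$, $c_t\le C$ and $S\ge\mu\tau\ge C$. If $Q_t\ge S$, then $\lambda_t\ge dC/\mu$, so (1) gives $c_t\le\mu$ and the queue does not grow. Otherwise $Q_{t+1}\le S+C\le2S$. Hence $Q_t\le2S=Q_1$ for all $t$, and

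$$\sum_{s\le t}(c_s-\mu)\le Q_{t+1}-Q_1\le0.\tag{2}$$

Let $B:=dC\sqrt{\tau N}$, $\Gamma:=2\mu N/V=2B/(\mu\tau)$ and $\Lambda:=\sum_{t\le N}\lambda_t$. From (2) and $N\ge\tau$,

$$\sum_{t\le N}|\lambda_{t+1}-\lambda_t|\le\frac1V\sum_{t\le N}(c_t+\mu)\le\Gamma,\qquad\lambda_1=\frac{2dC}\mu\le\Gamma.\tag{3}$$

### 8.1. Average cache hit

Sum the inequality $Q_{t+1}^2\le Q_t^2+2Q_t(c_t-\mu)+C(c_t+\mu)$ over $t$ and divide by $2V$. Since $Q_1^2/(2V)=2B$, we get

$$\sum_t\lambda_tc_t\ge\mu\Lambda-2B-C\Gamma/2.\tag{4}$$

For $1\le j<w$, apply Lemma 1 with $\alpha_s=\lambda_{\max\{s-j,1\}}$. By (3), this gives $\sum_t\lambda_tm_{t+j}\le\nu(\Lambda+j\Gamma+T\Gamma)$. Therefore

$$\sum_t\lambda_t\bar m_t\le\nu(w-1)\big[\Lambda+(T+w)\Gamma\big].\tag{5}$$

In Mode B we must also bound $\sum_t\lambda_tD_t$. Let $\ell^t_f:=-\ln Z^t_f\in[0,L_\varepsilon]$. The tangent bound $1-e^{-x}\le1-e^{-z}+e^{-z}(x-z)$, valid for all real $x$, yields

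$$D_t\le C(1-e^{-z})+e^{-z}\big[U_t\cdot(\ell^{t-w}-\ell^t)-Cz\big].\tag{6}$$

Put $v_t:=\lambda_tU_t$, with $\lambda_t=0$ and $v_t=0$ for $t\le0$. Shifting indices and dropping nonpositive terms gives

$$\begin{aligned}\sum_{t=1}^Nv_t\cdot(\ell^{t-w}-\ell^t)&\le\sum_{t=1}^N(v_t-v_{t-w})\cdot\ell^{t-w}\le wL_\varepsilon\sum_{t=1}^N\|(v_t-v_{t-1})^+\|_1\\&\le wL_\varepsilon\sum_{t=1}^N\big[\lambda_tm_t+C(\lambda_t-\lambda_{t-1})^+\big]\\&\le Cz\big[\Lambda+(T+2C/\nu)\Gamma\big].\end{aligned}$$

The last step uses Lemma 1, (3) and $Cz=\nu wL_\varepsilon$. With (6) and $ze^{-z}\le1-e^{-z}$, we obtain

$$\sum_t\lambda_tD_t\le C(1-e^{-z})\big[\Lambda+(T+2C/\nu)\Gamma\big].\tag{7}$$

By (5), (7) and $\rho\bar\kappa\le\mu$, in both modes

$$\frac\rho w\sum_t\lambda_t(\bar m_t+E_t)\le\mu\Lambda+\mu\Gamma(T+w+2C/\nu).\tag{8}$$

Each slot $s\ge w$ lies in $w$ windows, so $\frac1w\sum_tG_t\ge\sum_s\hat\Theta_s\cdot U_s-wdC$, and $wdC\le B$. Now sum (1), and use (4) and (8). The terms $\mu\Lambda$ cancel, and the terms in $\Gamma$ total at most $\mu\Gamma\tau=2B$. Thus

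$$\sum_t\hat\Theta_t\cdot X_t\ge\sum_t\hat\Theta_t\cdot\bar X_t\ge\sum_tg_t\ge\rho\sum_t\hat\Theta_t\cdot U_t-5B.\tag{9}$$

Finally, $\|X_t-\rho U_t\|_2^2\le\|X_t\|_2^2+\|U_t\|_2^2\le2C$. By Cauchy–Schwarz, replacing $\hat\Theta_t$ with $\Theta_t$ at the two ends of (9) costs at most $N\sqrt{2C}\,\mathtt{err}$. Dividing by $N$ proves part (1).

### 8.2. Fetching cost constraint

Let $\bar X_0:=\sigma X_0$. Step 4 and $X_{s-1}\ge\bar X_{s-1}$ imply $\phi(X_{s-1},X_s)\le\phi(\bar X_{s-1},\bar X_s)$. Dropping the plan that expires after slot $s-1$, we have

$$\bar X_s-\bar X_{s-1}\le\frac1w\Big[\rho\sum_{j=s-w+1}^s(Y^j_s-Y^j_{s-1})+\sigma(Z^s-Z^{s-w})\Big].$$

Take positive parts and sum over $s\le t$. Every resulting term is counted in one of $c_1,\dots,c_t$. By (2),
$$\sum_{s\le t}\phi(\bar X_{s-1},\bar X_s)\le\sum_{s\le t}c_s\le\mu t.$$
This proves part (2). ∎

## 9. PROOF OF LEMMA 2

We construct a feasible plan $0\le Y_s\le U_s$, $s\in I_t$, one file at a time.

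If $h_{t,f}=1$, let $Y_{s,f}=U_{s,f}$. No hits are lost, and the initial fetch costs $\lambda_th_{t,f}U_{t,f}$.

If $h_{t,f}<1$, let $Y_{s,f}=U_{s,f}-\min_{t\le j\le s}U_{j,f}$. There is no initial fetch, and the hits lost are at most $W_{t,f}U_{t,f}=\lambda_th_{t,f}U_{t,f}$. In each later slot, either the running minimum drops and $Y_{s,f}=0$, or $Y$ and $U$ change by the same amount.

In both cases, the plan fetches no more than $U$ does in each slot $s>t$. Its value is therefore at least $G_t-\lambda_th_t\cdot U_t-\lambda_t\bar m_t$. ∎

## 10. PROOF OF LEMMA 3

Write $x=Z^{t-w}$, $y=Z^t$, $h=h_t$, $u=U_t$ and $\zeta=\varepsilon C/F$. Define
$$e_f:=\gamma h_f-p-(1-x_f/y_f).$$
The clipping rule gives $e_f\ge0$ when $y_f>\zeta$, and $e_f\le0$ when $y_f<1$.

If $y_f>x_f$, then $y_f>\zeta$, so $y_f-x_f\le(\gamma h_f-p)y_f\le\gamma h_fy_f$. Summing over such $f$ proves the first claim.

Let $\mathcal P:=\{f:y_f>\zeta\}$. Then $\sum_{\mathcal P}y_f\ge C-F\zeta=\gamma C$. Also $\sum_{\mathcal P}(y_f-x_f)\ge0$, because $x$ and $y$ have equal sums and $y_f\le x_f$ outside $\mathcal P$. Hence

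$$0\le\sum_{\mathcal P}e_fy_f\le\gamma\,h\cdot y-\gamma pC.$$

In particular, $pC\le h\cdot y$. The signs of $e_f$ also give $e\cdot u\le\sum_{f:y_f=1}e_f\le\sum_{\mathcal P}e_fy_f$. It follows that

$$\gamma\,h\cdot u-D_t=e\cdot u+pC\le\gamma\,h\cdot y+\varepsilon pC\le h\cdot y.\qquad∎$$

## 11. PROOF OF THEOREM 2

By scaling, assume $d=1$. Form $n:=\lfloor F/C\rfloor\ge e^L/2\ge L$ disjoint groups of $C$ files, indexed $0,\dots,n-1$. Files in a group have equal demand, and the remaining files have none. Let $x_{t,i}$ be the policy's mass on group $i$ divided by $C$. Then $\sum_ix_{t,i}\le1$ and $C\phi(x_{t-1},x_t)\le\phi(X_{t-1},X_t)$. We count hits and fetches in units of $C$.

Let $a:=\nu/C$. For a parameter $b\in(0,a]$, put
$$\beta:=a-b,\qquad L_0:=L-2\ln L,\qquad q:=e^{-bwL_0},\qquad K:=\lceil1/(bw)\rceil.$$

**The demands.** Each block begins with $T_1:=\lfloor\beta T\rfloor$ *cyclic* slots. In the $s$-th of these, group $i(s):=s\bmod n$ has demand $1$.

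These are followed by $J:=\lfloor(1-\beta)T/(Kw)\rfloor$ independent *phases* of $Kw$ slots each. Consider a phase that starts after slot $t_0$, and let $t_k:=t_0+kw$. The set $\mathcal A_1$ contains each group independently with probability $1/L$. For $2\le k\le K$, the set $\mathcal A_k$ keeps each member of $\mathcal A_{k-1}$ independently with probability $q$. In slot $t_k$, the groups in $\mathcal A_k$ have demand $1-q$.

All other demands are zero.

**The policy in the cyclic slots.** Count slots from the start of the block. Let $\psi_s$ be the amount of group $i(s)$ fetched in slots $\max\{s-n,0\}+1,\dots,s$. No fetch is counted in two of the $\psi_s$. We have
$$x_{s,i(s)}\le\psi_s+x_{0,i(s)}\quad(s\le n),\qquad x_{s,i(s)}\le\psi_s+\frac1n\sum_{j=s-n}^{s-1}x_{j,i(s)}\quad(s>n).$$
Each pair $(j,i)$ occurs at most once on the right-hand sides. So the hits in these slots exceed the fetches by at most $1+T_1/n$.

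**The policy in a phase.** Let $y_k:=\mathbb E\sum_{i\in\mathcal A_k}x_{t_k,i}$, and let $\chi_k$ be the expected fetch in slots $t_{k-1}+1,\dots,t_k$. The cache in slot $t_{k-1}$ depends on demands only up to slot $t_k-1$. It is therefore independent of the coins tossed at step $k$ of the phase. Hence
$$y_1\le1/L+\chi_1,\qquad y_k\le qy_{k-1}+\chi_k\quad(k\ge2).$$
Summing gives $(1-q)\sum_ky_k\le1/L+\sum_k\chi_k$. The left side is the expected hit in the phase.

Note that $T_1+J\le\beta T+bT=aT$. Over a block, the expected hits therefore exceed the expected fetches by at most $1+aT/L$. For $T\ge L/a$, this proves the bound on $\mathbb EH$, for every choice of $b$.

**The genie.** Consider the strategy that holds the requested group in each cyclic slot, and holds a member of $\mathcal A_K$ throughout each phase in which that set is nonempty. It makes at most $aT$ moves per block, each of at most $C$ files. It is thus feasible from any starting cache. Since $q^{K-1}\ge e^{-L_0}$,
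$$\Pr\{\mathcal A_K=\emptyset\}\le\exp(-ne^{-L_0}/L)\le e^{-L/2}\le1/L.$$
As $T\to\infty$, its expected hit per slot tends to at least

$$\beta+\frac{(1-\beta)(1-q)(1-e^{-L/2})}w\ \ge\ \Big(1-\frac1L\Big)\frac{1-q+\beta(w-1)}w.\tag{10}$$

By concavity, $1-q\ge(L_0/L)(1-e^{-bwL})$. Choose $b:=\min\{a,\ln L/(wL)\}$. We claim that

$$1-e^{-bwL}+\beta(w-1)\ge(1-\eta)\big[1-e^{-awL}+a(w-1)\big].\tag{11}$$

If $b<a$, the left side is at least $1+a(w-1)-\eta$, which suffices. If $b=a$, then $awL\le\ln L$. The inequality $x\le(1+x)(1-e^{-x})$, applied at $x=awL$, gives

$$aw\le\eta\,(1-e^{-awL}),\tag{12}$$

and (11) follows again.

The bracket in (11) equals $w\kappa/C$. In the original units, the limit in (10) is therefore at least
$$\Big(1-\frac1L\Big)\Big(1-\frac{2\ln L}L\Big)(1-\eta)\,\kappa>(1-3\eta)\kappa.$$
The inequality is strict, so the claimed bound holds for all large $T$. ∎

## 12. PROOF OF COROLLARY 1

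In Mode B, concavity of $1-e^{-x}$ gives

$$\kappa\le\bar\kappa\le\frac{L_\varepsilon}{\gamma L}\,\kappa.\tag{13}$$

Equal constant demands show that $\rho_{\rm opt}\le1$.

*(1)* Theorem 2 gives $\rho_{\rm opt}\le\rho^*(1+2/L)/(1-3\eta)\le\rho^*/(1-4\eta)$.

If $\nu wL/C\ge\ln L$, Mode A has $\rho=\nu/\bar\kappa\ge(1-1/L)\rho^*$. Otherwise (12) holds, so $\rho^*\le\eta$. Use Mode B with $2\eta\le\varepsilon\le1/3$. Then $\varepsilon\gamma/(1+\varepsilon\gamma)\ge\varepsilon/2\ge\eta$ and $L_\varepsilon\le(1+\eta)L$. By (13),

$$\eta\ge\rho=\nu/\bar\kappa\ge(1-\varepsilon-\eta)\rho^*.\tag{14}$$

Take $\varepsilon=2\eta$ and apply Theorem 1.

*(2)* With $\varepsilon=1/2$, (13) gives $\bar\kappa\le4\kappa$, so $\rho\ge\min\{1,\rho^*\}/5$. For $L\ge26$, part (1) gives $\rho_{\rm opt}\le3\rho^*$. For $L<26$, we have $\kappa\le\nu(L+1)$, so $\rho^*\ge1/27$ and the bound $\rho_{\rm opt}\le1$ suffices.

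*(3)* Mode A attains the stated value for every $F$. Theorem 2 gives $\rho_{\rm opt}\le(\mu+2\nu/L)/((1-3\eta)\kappa)$, which tends to $\mu w/(C+\nu(w-1))$.

*(4)* With the parameters of part (1), the loss of PT-Cache is at most $(1-\rho)dC+o(1)$, where $\rho\ge(1-3\eta)\rho^*$. For the converse, use Sec. 11 with $b=a$, so that there are no cyclic slots, and multiply all demands by $d/(1-q)$. By the left side of (10), the genie earns at least $dC(1-2e^{-L/2})$ for large $T$. A policy with $\mathbb EM\le\nu+o(1)$ earns at most
$$\frac{d\nu(1+2/L)}{1-q}+o(1)\le dC\rho^*\,\frac{1+2/L}{1-2\eta}+o(1).$$
Since $\rho^*\ge1/L$ when $w=1$, we have $e^{-L/2}=\mathcal O(\eta\rho^*)$, and the claim follows. ∎

## 13. PROOF OF PROPOSITION 1

Choose the mode as in the proof of Corollary 1(1), but take $\varepsilon=\sqrt\eta$ in Mode B. Simulate PT-Cache, and divide time into epochs of $\lceil N^{1/3}\rceil$ slots. Each epoch starts from an empty cache and uses fresh randomness. We build sets of at most $C$ files. Padding them to $C$ whole files as in Step 4 neither lowers the hits nor raises the fetches.

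*Mode A.* Step 2 is a minimum cost flow problem. Send $C$ units along an idle line indexed by time. Each file has a parallel line of capacity one that earns $\hat\Theta_{s,f}$ in slot $s$. Entering a file's line costs $\lambda_t$, and leaving it is free. The plans can therefore be chosen integral. In each epoch, draw a uniform residue $j$ modulo $w$. With probability $\rho$, follow the plans $Y^t$ with $t\equiv j$, and otherwise store nothing. The expected cache is $\bar X_t$.

*Mode B.* Draw independent uniform thresholds $\omega_f\in[0,1]$, and call $f$ *eligible* in slot $t$ if $\omega_f<\bar X_{t,f}$. Admit eligible files whenever there is room. Evict a file only when it stops being eligible. Each entry into eligibility causes at most one fetch. After the first slot of an epoch, the expected number of entries in slot $t$ is $\phi(\bar X_{t-1},\bar X_t)$.

An eligible file is cached unless at least $C$ other files are eligible. By independence and Markov's inequality, $f$ is cached with probability at least $(1-\rho-\sigma)\bar X_{t,f}$. By (14), $\rho+\sigma=\mathcal O(\sqrt\eta)$ and $\rho\ge(1-2\sqrt\eta)\rho^*$.

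In both modes, the expected total fetch is at most $\sum_tc_t\le\nu N$, plus $C$ per epoch. The expected forecast hit is at least $(1-\mathcal O(\sqrt\eta))\sum_t\hat\Theta_t\cdot\bar X_t$, which is bounded below by (9). The epochs are independent. Each contributes at most $C\lceil N^{1/3}\rceil$ fetches and $dC\lceil N^{1/3}\rceil$ forecast hits. Hoeffding's inequality gives the terms $\xi$ and $d\xi$. The Cauchy–Schwarz step of Sec. 8.1 then replaces forecasts with demands. ∎
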